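# Exponential Time Horizons for Stochastic Particle Flow on Log-Concave Filtering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic particle flow performs a Bayesian update with a Langevin diffusion whose diffusion matrix is the inverse Hessian of the negative log-posterior. The drift term produced by the variation of this matrix is omitted, which is known to cause bias. We show that the omission can also make convergence exponentially slow, even convergence to the flow's own biased equilibrium.

Consider smooth potentials in dimension $n\ge3$ with Hessian between $I$ and $\kappa I$, and put $\rho=(\kappa+1)/(2\sqrt\kappa)$. We prove that the worst-case relaxation time lies between $\rho^{n/2}$ and $\rho^{n}$, up to factors polynomial in $n$ and $\kappa$. It is also at least $(c\kappa)^{n/2}$ for an absolute constant $c$. It is polynomial in $n$ exactly when $\kappa-1=O(\sqrt{\log n/n})$. With the omitted term restored, it is at most $2$.

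For each $1<\kappa\le2$ and large $n$, we also construct a posterior, exponentially close to a standard Gaussian, on which the Gaussian sum implementation without a Metropolis step stays trapped for an exponentially long time. This holds from an open set of starting points, for any number of particles, and for every step size of the exponential integration rule.

## 1 Introduction

A filter that moves its particles by a diffusion must settle two matters at each measurement update:

- *Where the particles go.* The equilibrium of the diffusion should be close to the filtering density. Any discrepancy is a bias that more computation cannot remove.
- *How long they take.* The pseudo-time needed to reach equilibrium sets the cost of the update. If it grows exponentially with dimension, the curse of dimensionality has merely moved from the number of particles to the number of steps.

The collapse of importance weights in high dimensions [2] has encouraged filters that transport particles instead of reweighting them [3]. De Melo, Maskell, Fasiolo and Daum [1] proposed one such filter, *stochastic particle flow*. It runs a Langevin diffusion preconditioned by the inverse Hessian and attaches a Gaussian component to each particle. The diffusion matrix is treated as constant near each particle, so its divergence is left out of the drift. For strongly convex potentials with Lipschitz gradient, Corollary 2 of [1] prescribes a time horizon of order $n$ at fixed conditioning, following Dalalyan's analysis of the ordinary Langevin algorithm [4]. Better bounds on the number of steps are proposed there as future work.

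The same simplification appears in the simplified manifold Langevin algorithm of Girolami & Calderhead [5] and, in a related form, in stochastic Newton MCMC [6]. Its effect on the equilibrium has been studied. Xifara *et al.* [7] showed that the target is generally no longer invariant, and Rensmeyer & Niggemann [8] examined the corresponding bias for adaptive preconditioners.

The results on speed that we know concern corrected dynamics. Chewi *et al.* [9] observed that, with the divergence term included, the Brascamp–Lieb inequality [10] gives a relaxation time independent of the log-concave target. Srinivasan, Wibisono & Wilson [11] proved polynomial mixing bounds, under self-concordance and further assumptions, when a Metropolis step is added to the simplified proposal. For the uncorrected flow, combining [10] with the perturbation principle of Holley & Stroock [12] gives the upper bound $2\kappa^n$. We know of no earlier superpolynomial lower bound for this flow on well-conditioned log-concave targets.

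In this article we show that (i) the relaxation time can be exponential in $n$ for every fixed $\kappa>1$; (ii) its worst-case exponent can be determined within a factor of two for all $\kappa$, and within a factor tending to one as $\kappa\to\infty$; and (iii) the failure persists in the discrete Gaussian sum filter, whatever the number of particles. Gradients and Hessians are exact throughout.

Section 2 recalls the flow and identifies its equilibrium. Section 3 states the results, Section 4 constructs the posteriors behind the lower bounds, and Section 5 concludes. Proofs are in Appendix A.

## 2 Stochastic Particle Flow

### 2.1 Dynamics of Particles

Let $\pi\propto e^{-\Phi}$ be the filtering density on $\mathbb R^n$ and write $H=\nabla^2\Phi$. The flow of [1, Sections 4.3–4.4] is the Itô diffusion

$$
dX_\lambda=-\tfrac12H(X_\lambda)^{-1}\nabla\Phi(X_\lambda)\,d\lambda+H(X_\lambda)^{-1/2}\,dW_\lambda. \tag{2.1}
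$$

For smooth $\Phi$, the assumptions of [1, Theorem 1] read $mI\preceq H\preceq MI$. The flow commutes with affine changes of variables, so only $\kappa=M/m$ matters. We therefore work with

$$
\mathcal F(n,\kappa)=\{\Phi\in C^\infty(\mathbb R^n):\ \Phi(0)=0,\ \nabla\Phi(0)=0,\ I\preceq H\preceq\kappa I\}.
$$

We write $\gamma_v$ for the density of $\mathcal N(0,vI)$.

### 2.2 Stationary Solution

**Lemma 1.** *For $\Phi\in\mathcal F(n,\kappa)$, the flow (2.1) is reversible with respect to $\tilde\pi\propto e^{-\Phi}\det H$, with Dirichlet form*

$$
\mathcal E(f)=\tfrac12\int\nabla f^{T}H^{-1}\nabla f\,d\tilde\pi .
$$

We claim no novelty for this lemma. It follows from the classical Piola identity, which also underlies the proposition on Hessian metrics in [7].

The *relaxation time* and its worst case are

$$
\tau(\Phi)=\sup_f\frac{\operatorname{Var}_{\tilde\pi}f}{\mathcal E(f)},\qquad \tau_*(n,\kappa)=\sup_{\Phi\in\mathcal F(n,\kappa)}\tau(\Phi),
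$$

where $f$ ranges over nonconstant locally Lipschitz functions in $L^2(\tilde\pi)$. Equivalently, $\tau(\Phi)$ is the smallest constant such that the chi-square divergence from $\tilde\pi$ always contracts by $e^{-2T/\tau}$ over a horizon $T$.

Gaussian posteriors have $\tau=2$. If $\frac12\nabla\cdot H^{-1}$ is added to the drift, the equilibrium becomes $\pi$ and the relaxation time is at most $2$ throughout $\mathcal F(n,\kappa)$ [9, 10].

### 2.3 Integration Method and Gaussian Sum

Let $\hat x=x-H(x)^{-1}\nabla\Phi(x)$ be the Newton point of $x$. The linearization of the drift at $x_l$ is $x\mapsto-\frac12(x-\hat x_l)$, as in [1, Appendix B]. Each particle and its moments [1, Section 5.2] then evolve by

$$
\begin{aligned}
x_{l+1}&=(1-a)x_l+a\hat x_l+bH(x_l)^{-1/2}\xi_{l+1},\\
\mu_{l+1}&=(1-a)\mu_l+a\hat x_l,\\
\Sigma_{l+1}&=(1-b^2)\Sigma_l+b^2H(x_l)^{-1},
\end{aligned}\tag{2.2}
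$$

with $\mu_0=x_0$, $\Sigma_0=0$ and independent standard Gaussian vectors $\xi_l$. We consider two rules:

- the *exponential rule*, $a=1-e^{-\Delta\lambda/2}$ and $b^2=1-e^{-\Delta\lambda}$;
- the *Euler rule*, $a=\Delta\lambda/2$ and $b^2=\Delta\lambda$.

After $L$ steps with $N$ particles, the filter returns

$$
\hat\pi_L=\frac1N\sum_{i=1}^N\mathcal N\big(\mu_L^{(i)},\Sigma_L^{(i)}\big).
$$

As in the experiments of [1], no Metropolis step is used.

## 3 Limits on the Time Horizon

### 3.1 The Flow in Continuous Time

For $\kappa>1$ define

$$
\rho=\frac{\kappa+1}{2\sqrt\kappa},\qquad u=1-\frac1\kappa,\qquad
\chi=\frac12\left(\frac{\log\kappa}{u}-1-\log\frac{\log\kappa}{u}\right).
$$

The number $\chi$ is the Chernoff information between $\mathcal N(0,1)$ and $\mathcal N(0,\kappa)$, and $\chi\ge\frac12\log\rho$ (Appendix A.3). In this subsection $c$ and $C$ are positive absolute constants.

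**Theorem 2.** *For $n\ge3$, $\kappa>1$ and every $\Phi\in\mathcal F(n,\kappa)$,*

$$
\tau(\Phi)\le Cn\kappa\,\rho^{\,n}.
$$

**Theorem 3.** *Let $n\ge3$ and $\kappa>1$.*

*(a) There is a radially symmetric $\Phi\in\mathcal F(n,\kappa)$ with*

$$
\|\pi-\gamma_1\|_{\rm TV}\le e^{-n\chi}\qquad\text{and}\qquad \tau(\Phi)\ge\frac{c}{n\kappa^2}\,e^{n\chi}.
$$

*(b) There is $\Phi\in\mathcal F(n,\kappa)$ with $\tau(\Phi)\ge(c\kappa)^{n/2}$.*

**Corollary 4.** *Let $n\ge3$ and $\kappa>1$.*

*(a) $\ c\,(n\kappa^2)^{-1}\rho^{n/2}\le\tau_*(n,\kappa)\le Cn\kappa\rho^n$.*

*(b) If $\kappa\le e^n$, then $c\kappa\le\tau_*(n,\kappa)^{2/n}\le C\kappa$.*

*(c) For a sequence $\kappa_n>1$, the quantity $\tau_*(n,\kappa_n)$ is bounded by a polynomial in $n$ if and only if $\kappa_n-1=O(\sqrt{\log n/n})$.*

Thus an exponentially small change to a Gaussian posterior can raise the relaxation time from $2$ to an exponentially large value. For fixed $\kappa$, all limit points of $n^{-1}\log\tau_*$ lie in $[\chi,\log\rho]$. The endpoints are as follows.

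| $\kappa$ | $1+\delta$, $\delta\to0$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|
| $\chi$ | $\sim\delta^2/16$ | $0.030$ | $0.31$ | $1.06$ |
| $\log\rho$ | $\sim\delta^2/8$ | $0.059$ | $0.55$ | $1.62$ |

### 3.2 The Gaussian Sum Filter

One might hope that large steps jump over the barrier, that the Gaussian components compensate for it, or that a slowly varying Hessian prevents it. The next result excludes all three.

**Theorem 5.** *Let $1<\kappa\le2$. There are positive constants $c,c_1,C,\Delta_0,n_0$, depending only on $\kappa$, such that the following holds for $n\ge n_0$. Put $S=\{x:x_1\ge c_1\sqrt n\}$. There exist $\Phi\in\mathcal F(n,\kappa)$, even in $x_1$, and an open set $\mathcal A\subset\{|x|\le2\sqrt n\}$ with these properties.*

*(a) The third derivative satisfies $|\nabla^3\Phi(x)[e,e,e]|\le C/\sqrt n$ for all $x$ and all unit vectors $e$. Moreover,*

$$
\|\pi-\gamma_1\|_{\rm TV}\le e^{-cn},\qquad \pi(S)\le e^{-cn},
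$$

*and some isotropic Gaussian law gives $\mathcal A$ probability at least $1-e^{-cn}$.*

*(b) Run (2.2) with the exponential rule and any $\Delta\lambda>0$, or with the Euler rule and $\Delta\lambda\le\Delta_0$. Start any number of particles in $\mathcal A$. Then, for every $L\ge1$ and $T=L\Delta\lambda$,*

$$
\mathbb P(x_L\notin S)\le4(1+T)e^{-cn},\qquad \mathbb E\,\hat\pi_L(S^c)\le5(1+T)e^{-cn}.
$$

By symmetry, the same holds for the mirror images of $\mathcal A$ and $S$ under $x_1\mapsto-x_1$. For $T\le e^{cn/2}$, the two starting sets therefore give outputs that are almost singular to the posterior and to each other. Their medians in the first coordinate are wrong by order $\sqrt n$ posterior standard deviations. The result extends to $\kappa>2$ because the classes $\mathcal F(n,\kappa)$ increase with $\kappa$.

This posterior comes from the forecast $\mathcal N(0,I)$ and a log-concave likelihood. The particles start from the previous filtering density, which can be the Gaussian in part (a), since a suitable affine Gaussian transition maps it to that forecast.

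At fixed precision, the horizon in [1, Corollary 2] is $O(n)$ for starting points in $\mathcal A$. That corollary therefore cannot hold for the state-dependent diffusion matrix, and no polynomial horizon can repair it.

## 4 Examples

We use two devices.

*Radial potentials.* Let $A$ be a smooth even function with values in $[1/\kappa,1]$. Define $\psi$ by $\psi''=A$ and $\psi(0)=\psi'(0)=0$. The Hessian of $y\mapsto\psi(|y|)$ has eigenvalues $A(|y|)$ and $\psi'(|y|)/|y|$, both in $[1/\kappa,1]$. Its Legendre transform $\Phi_A$ therefore belongs to $\mathcal F(n,\kappa)$.

*Smoothed distances.* For a closed convex set $K$, the function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex with a $1$-Lipschitz gradient. Let $\omega_{K,h}$ be its convolution with a smooth radial probability density supported in the ball of radius $h$. Then $\omega_{K,h}\ge0$, its Hessian lies between $0$ and $I$, and its third derivatives are bounded. It inherits the reflection symmetries of $K$. Where the squared distance is a quadratic polynomial on an $h$-neighbourhood, the convolution only adds a constant.

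Below we write $x=(x_1,z)$ with $z\in\mathbb R^{n-1}$.

### 4.1 A Radial Model with Two Stable Shells

Put $r_*^2=n\log\kappa/u$, and choose $h>0$ with $h(r_*+h)\le1$. Let $A$ equal $1$ on $[0,r_*]$, decrease smoothly to $1/\kappa$ at $r_*+h$, and stay constant thereafter. Take $\Phi=\Phi_A$.

The mechanism is visible from Itô's formula. For $\Phi(x)=\phi(|x|)$, the radius has drift

$$
\frac12\left(\frac{n-1}{\phi'}-\frac{\phi'}{\phi''}\right).
$$

Raising $\phi''$ weakens the Newton step but does not immediately weaken the outward push of the tangential noise. For large $n$, the drift then has two stable zeros, at $\phi'^2=n-1$ and at $\phi'^2=\kappa(n-1)$.

### 4.2 A Barrier Model with Two Corners

Let $\kappa\ge16$ and $k=\kappa/2$. In dimension $n-1$, let $\varphi=\Phi_A$ with

$$
A(t)=\frac1k+\frac{1-1/k}{1+t^2/n}.
$$

With $K=\{|x_1|+|z|\le3\sqrt n\}$ and $h=\sqrt{n/\kappa}$, take

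$$
\Phi(x)=\tfrac12x_1^2+\varphi(z)+k\,\omega_{K,h}(x). \tag{4.1}
$$

The weight $\det H$ is very large just beyond the two tips of $K$. The function $\varphi$ acts as a barrier that keeps the mass of $\tilde\pi$ small on the plane between them.

### 4.3 A Double-Cone Model

Let $1<\kappa\le2$, let $\beta>0$ be small, and put $\alpha=\sqrt{1-\beta^2}$. Consider the planar rhombus $K=\{(s,r):\beta|s|+\alpha|r|\le1\}$. With $\omega=\omega_{K,h}$, take

$$
\Phi(x)=\tfrac12|x|^2+(\kappa-1)\,n\,\omega\big(x_1/\sqrt n,\ |z|/\sqrt n\big). \tag{4.2}
$$

The constants $\beta$ and $h$ are chosen in Appendix A.5 and do not depend on $n$. The posterior concentrates inside the double cone generated by $K$. Just outside each face, the Newton point has a fixed nonzero first coordinate, and the noise holds the particle outside that face.

## 5 Conclusions and Future Work

Dropping the divergence term can turn a diffusion with relaxation time at most $2$ into a metastable one. On $\mathcal F(n,\kappa)$, the worst-case relaxation time is superpolynomial as soon as $\kappa-1\gg\sqrt{\log n/n}$. For $\kappa\le e^n$ it has the form $(\Theta(\kappa))^{n/2}$. Polynomial guarantees for the uncorrected flow therefore need assumptions beyond fixed bounds on the Hessian.

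These are worst-case results, and they do not contradict the experiments in [1]. They say nothing about the Metropolis-adjusted variant. We have not determined the exact exponent for fixed $\kappa$. Theorem 3(b) shows that the radial exponent $\chi=\frac12(\log\kappa-\log\log\kappa)+O(1)$ is not the answer when $\kappa$ is large.

## A Proofs

### A.1 The Equilibrium in Gradient Coordinates

**Proof of Lemma 1.** The coefficients of (2.1) are smooth with at most linear growth, so the flow does not explode. Its generator is

$$
\mathcal Lf=\tfrac12\big(\operatorname{tr}(H^{-1}\nabla^2f)-\nabla\Phi^TH^{-1}\nabla f\big).
$$

By the Piola identity, the cofactor matrix $(\det H)H^{-1}$ of the Jacobian of $\nabla\Phi$ has divergence-free rows. Hence $\mathcal Lf=(2\tilde\pi)^{-1}\nabla\cdot(\tilde\pi H^{-1}\nabla f)$. This operator is symmetric in $L^2(\tilde\pi)$ with form $\mathcal E$. It is essentially self-adjoint on $C_c^\infty$ because the metric $H$ is complete. ∎

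The map $y=\nabla\Phi(x)$ is a diffeomorphism with Jacobian determinant $\det H$. It carries $\tilde\pi$ to

$$
\nu(dy)=Z^{-1}e^{-U(y)}\,dy,\qquad U(\nabla\Phi(x))=\Phi(x).
$$

With $H$ evaluated at the corresponding point $x$, and $f=g\circ\nabla\Phi$,

$$
\nabla U(y)=H^{-1}y,\qquad \mathcal E(f)=\tfrac12\int\nabla g^TH\,\nabla g\,d\nu. \tag{A.1}
$$

In particular, $|y|^2/(2\kappa)\le U(y)\le|y|^2/2$. For $\Phi=\Phi_A$ we have $U(y)=\int_0^{|y|}tA(t)\,dt$.

### A.2 The Upper Bound

The function $U$ need not be convex, but it differs from a convex function by at most a dilation.

**Lemma 6.** *There is a convex function $V$ such that $U(y)\le V(y)\le U(\rho y)$ for all $y$.*

*Proof.* Put $p=(1+1/\kappa)/2$ and $q=(1-1/\kappa)/2$. Then $p^2-q^2=1/\kappa$ and $p=\rho/\sqrt\kappa$. We claim that

$$
U(y)\ge U(w)+\kappa^{-1/2}\langle w,y\rangle-p|w|^2\qquad\text{for all }y,w. \tag{A.2}
$$

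If $\langle w,y\rangle\le0$, this follows from $U(y)\ge0$ and $U(w)\le|w|^2/2\le p|w|^2$.

Suppose $\langle w,y\rangle>0$. By (A.1), the function $R(y)=U(y)-p|y|^2/2$ satisfies $|\nabla R(y)|\le q|y|$. Identify a plane through $0,w,y$ with $\mathbb C$, so that $w$ and $y$ lie in the first quadrant. The path $\zeta(t)=\sqrt{(1-t)w^2+ty^2}$ joins $w$ to $y$, avoids $0$, and satisfies $|\zeta||\zeta'|=|y^2-w^2|/2$. Writing $Q=|y|^2+|w|^2$, we obtain

$$
|R(y)-R(w)|\le\tfrac q2\,|y-w|\,|y+w|=\tfrac q2\sqrt{Q^2-4\langle w,y\rangle^2}.
$$

Consequently,

$$
U(y)-U(w)\ge\tfrac12\Big(pQ-q\sqrt{Q^2-4\langle w,y\rangle^2}\Big)-p|w|^2.
$$

The Cauchy–Schwarz inequality gives

$$
q\sqrt{Q^2-4\langle w,y\rangle^2}+2\kappa^{-1/2}\langle w,y\rangle\le pQ,
$$

which proves (A.2).

Now define $V(y)=\sup_w\{U(w)+p\langle w,y\rangle-p|w|^2\}$. It is convex, being a supremum of affine functions. Taking $w=y$ gives $V\ge U$. Applying (A.2) at $\rho y$ gives $V(y)\le U(\rho y)$. ∎

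We use the following result of Kannan, Lovász & Simonovits [13] and Bobkov [14]: every log-concave probability measure $\sigma$ on $\mathbb R^n$ satisfies

$$
\operatorname{Var}_\sigma g\le C\Big(\int|y|^2d\sigma\Big)\int|\nabla g|^2d\sigma \tag{A.3}
$$

with an absolute constant $C$.

**Proof of Theorem 2.** We contract towards the origin, as is usual for star-shaped domains. Let $\sigma\propto e^{-V}$. Since $V(0)=0$, convexity gives $V(y)\le\langle y,\nabla V(y)\rangle$. Integration by parts then gives $\int V\,d\sigma\le n$. As $V\ge|y|^2/(2\kappa)$, it follows that $\int|y|^2d\sigma\le2n\kappa$.

Let $\bar g=\int g\,d\sigma$ and $\mathcal D=\int|\nabla g|^2d\nu$. Then

$$
\operatorname{Var}_\nu g\le2\int\big(g(y/\rho)-\bar g\big)^2d\nu+2\int\big(g(y)-g(y/\rho)\big)^2d\nu. \tag{A.4}
$$

By a change of variables, Lemma 6 and (A.3), the first integral is

$$
\frac{\rho^n}{Z}\int(g-\bar g)^2e^{-U(\rho w)}dw
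\le\frac{\rho^n}{Z}\int(g-\bar g)^2e^{-V}dw
\le Cn\kappa\,\frac{\rho^n}{Z}\int|\nabla g|^2e^{-V}dw
\le Cn\kappa\rho^n\mathcal D.
$$

For the second integral, Cauchy–Schwarz with weight $(1-t)^{-1/2}$ gives

$$
\big(g(y)-g(y/\rho)\big)^2\le2\int_{1/\rho}^1(1-t)^{1/2}\,|y|^2|\nabla g(ty)|^2\,dt.
$$

By (A.1), $U(y)-U(ty)\ge(1-t^2)|y|^2/(2\kappa)$. Hence

$$
|y|^2e^{-U(y)}\le\frac{\kappa}{1-t}\,e^{-U(ty)},
\qquad\text{so}\qquad
\int|y|^2|\nabla g(ty)|^2d\nu\le\frac{\kappa\,t^{-n}}{1-t}\,\mathcal D.
$$

The second integral in (A.4) is therefore at most $4\kappa\rho^n\mathcal D$. Finally, $\mathcal D\le2\mathcal E(f)$ by (A.1). ∎

### A.3 The Radial Lower Bound

We will use twice the following observation. If $\Phi\in\mathcal F(n,\kappa)$ equals $|x|^2/2$ on a set $E$, then $\pi\ge\gamma_1$ on $E$, because $\Phi\ge|x|^2/2$ everywhere. Hence

$$
\|\pi-\gamma_1\|_{\rm TV}\le\gamma_1(E^c). \tag{A.5}
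$$

For $\theta\in[0,1]$, a Gaussian integral gives

$$
-\frac1n\log\int\gamma_1^{1-\theta}\gamma_\kappa^{\theta}=\tfrac12\big(\theta\log\kappa+\log(1-\theta u)\big).
$$

The maximum is $\chi$, attained when $1-\theta u=u/\log\kappa$. The value at $\theta=\frac12$ is $\frac12\log\rho$. Thus $\chi\ge\frac12\log\rho$, and

$$
\varepsilon:=\int\min(\gamma_1,\gamma_\kappa)\le e^{-n\chi}.
$$

**Proof of Theorem 3(a).** If $e^{n\chi}<2e$, the Gaussian potential suffices. Otherwise, take $\Phi$ from Section 4.1. It equals $|x|^2/2$ for $|x|\le r_*$, and $\gamma_1\le\gamma_\kappa$ for $|x|\ge r_*$. So (A.5) gives $\|\pi-\gamma_1\|_{\rm TV}\le\varepsilon$.

By the choice of $r_*$ and $h$,

$$
0\le U(y)-\min\Big\{\frac{|y|^2}2,\ \frac{|y|^2}{2\kappa}+\frac n2\log\kappa\Big\}\le1.
$$

After normalization, the density of $\nu$ satisfies

$$
\frac1{2e}\max(\gamma_1,\gamma_\kappa)\le\nu\le e\max(\gamma_1,\gamma_\kappa).
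$$

In gradient coordinates, the equilibrium is thus comparable to a mixture of two Gaussians of different scales. Poincaré constants of such mixtures are studied in [15]; here one test function suffices.

Let $\ell=\log(\gamma_\kappa/\gamma_1)=u|y|^2/2-(n/2)\log\kappa$, and let $g=\max(-1,\min(1,\ell))$. Both $\gamma_1(\ell\ge-1)$ and $\gamma_\kappa(\ell\le1)$ are at most $e\varepsilon\le\frac12$. Hence $\nu(g=1)$ and $\nu(g=-1)$ are at least $1/(4e)$, and $\operatorname{Var}_\nu g\ge c$.

The gradient of $g$ vanishes outside $\{|\ell|\le1\}$. This set has $\nu$-measure at most $e^2\varepsilon$. On it,

$$
|\nabla\ell|^2=u^2|y|^2\le n\log\kappa+2.
$$

By (A.1), the Dirichlet form is at most $Cn\kappa^2e^{-n\chi}$, which proves the claim. ∎

### A.4 The Lower Bound for Large Condition Numbers

**Proof of Theorem 3(b).** For $\kappa<16$, the Gaussian potential suffices once $c\le1/16$. Otherwise, take (4.1). The first two terms together have Hessian between $I$ and $kI$, and the last has Hessian between $0$ and $kI$. The last term vanishes near the origin, so $\Phi\in\mathcal F(n,\kappa)$. Let $\mathsf m(dx)=e^{-\Phi}\det H\,dx$ be the unnormalized equilibrium.

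*Mass near a tip.* Let $v=3\sqrt n\,e_1$. On the cone $\{x:x_1-3\sqrt n\ge|z|\}$ we have $\operatorname{dist}(x,K)=|x-v|$. This cone contains a neighbourhood of the closed ball of radius $2h$ centred at $v+3he_1$.

Let $B$ be the concentric ball of radius $h$. On $B$ we have $H\succeq kI$. Since $h\le\sqrt n/4$, we also have

$$
\Phi\le\tfrac12(3\sqrt n+4h)^2+\tfrac12kh^2+\tfrac12k(5h)^2\le15n.
$$

The ball $B$ contains a cube of side $2/\sqrt\kappa$. Therefore

$$
\mathsf m(B)\ge e^{-15n}k^n(4/\kappa)^{n/2}=(e^{-30}\kappa)^{n/2}.
$$

*Mass of the slab $|x_1|\le1$.* If $w=\nabla\varphi(z)$, then

$$
\varphi(z)=\frac{|w|^2}{2k}+\Big(1-\frac1k\Big)\frac n2\log\Big(1+\frac{|w|^2}n\Big)
\ge\max\Big\{\frac{|w|^2}{2k},\ \frac n2\log\Big(1+\frac{|w|^2}n\Big)\Big\}. \tag{A.6}
$$

On the part of the slab with $|z|\le2\sqrt n$, the term $\omega_{K,h}$ vanishes, because $1+2\sqrt n+\sqrt2\,h<3\sqrt n$. Changing variables from $z$ to $w$, the mass of this part is at most

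$$
2\int_{\mathbb R^{n-1}}\Big(1+\frac{|w|^2}n\Big)^{-n/2}dw=\frac{2\,n^{(n-1)/2}\,\Gamma(1/2)^{n}}{\Gamma(n/2)}\le C^n.
$$

For the other part, note that $|z|=\int_0^{|w|}A\le|w|/k+1.6\sqrt n$. If $|z|\ge2\sqrt n$, this gives $|w|\ge k|z|/5$. Then (A.6) gives

$$
\varphi(z)\ge\frac{k|z|^2}{50}\ge\frac{kn}{25}+\frac{k|z|^2}{100}.
$$

Using $\det H\le\kappa^n$, the mass of this part is at most

$$
2\big(\kappa e^{-\kappa/50}\big)^n\int_{\mathbb R^{n-1}}e^{-k|z|^2/100}dz\le C^n.
$$

*Conclusion.* The function $f=\max(-1,\min(1,x_1))$ has mean zero under $\tilde\pi$ by symmetry. It equals $1$ on $B$, and its gradient vanishes outside the slab. Since $H^{-1}\preceq I$,

$$
\tau(\Phi)\ge\frac{2\,\mathsf m(B)}{\mathsf m(|x_1|\le1)}\ge(c\kappa)^{n/2}.\qquad∎
$$

**Proof of Corollary 4.** Part (a) follows from Theorems 2 and 3(a), with $\chi\ge\frac12\log\rho$. Part (b) follows from Theorems 2 and 3(b), with $\rho^2\le\kappa$ and $(n\kappa)^{2/n}\le C$. For part (c), observe that $\log\rho$ is comparable to $(\kappa-1)^2$ on $(1,2]$. Apply part (a), using the monotonicity of $\tau_*$ in $\kappa$ to replace $\kappa_n$ by $\min(\kappa_n,2)$ in the lower bound. ∎

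### A.5 The Discrete Filter

In this subsection, constants may depend on $\kappa\in(1,2]$. Write $\delta=\kappa-1$, so that $0<u\le\frac12$ and $\delta=u/(1-u)\le2u$. Put

$$
s=x_1/\sqrt n,\qquad r=|z|/\sqrt n,\qquad d=\beta s+\alpha r-1,\qquad t=(1+\delta\alpha d/r)^{-1}.
$$

**Lemma 7.** *There are $\beta,\eta>0$ and $1<r_1<r_2\le5/4$, with $3\eta\le\beta u/4$, such that on the rectangle*

$$
\mathcal R=[3\beta u/4,\ 5\beta u/4]\times[r_1,r_2]
$$

*we have $d>0$, $s>\beta d$, $r>\alpha d$, and*

$$
t+\alpha^2u^2\ge r_1^2+3\eta,\qquad t+\alpha ur\le r_2^2-3\eta. \tag{A.7}
$$

*Proof.* Take $r_2=1+u/2$. When $\beta=0$, the function $t$ becomes

$$
t_0(r)=\frac1{1+\delta(1-1/r)}=\frac{r}{\kappa(r-u)},
$$

which is convex and decreasing for $r\ge1$. We have

$$
t_0(r_2)\ge1-\delta(1-1/r_2)>1-\delta u/2\ge1-u^2.
$$

So we can choose $r_1\in(1,r_2)$ with $r_1^2<t_0(r_2)+u^2$.

The convex function $t_0(r)+ur$ is less than $r_2^2$ at both ends of $[1,r_2]$. At $r=1$, this is $1+u<(1+u/2)^2$. At $r=r_2$, it is equivalent to $1-u<(1-u/2)^2$.

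As $\beta\to0$, we have $d\to r-1\in[r_1-1,u/2]$ and $t\to t_0$, uniformly on $\mathcal R$. For small $\beta>0$, it follows that $0<d<3u/4$ and that both inequalities in (A.7) hold strictly with $\eta=0$. The bounds on $d$ give $s>\beta d$ and $r>\alpha d$. Now choose $\eta$ small enough. ∎

On the open region $\{d>0,\ s>\beta d,\ r>\alpha d\}$, the distance to the rhombus $K$ equals $d$. Choose $h<(1-\alpha)/2$, smaller also than the distance from $\mathcal R$ to the complement of that region. Then $\omega=d^2/2+\text{const}$ near $\mathcal R$, and $\omega=0$ near $(0,0)$ and near $(0,1)$.

Consider the four functions

$$
Y_1=s-\tfrac34\beta u,\qquad Y_2=\tfrac54\beta u-s,\qquad Y_3=r^2-r_1^2,\qquad Y_4=r_2^2-r^2.
$$

They are all nonnegative exactly when $(s,r)\in\mathcal R$. We set

$$
\mathcal A=\{x:\min_jY_j>\eta\},\qquad c_1=\beta u/2,\qquad \Delta_0=\eta.
$$

On $\mathcal A$ we have $s^2+r^2<4$.

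**Proof of Theorem 5(a).** Since $\omega$ is smooth and even in $r$, the potential (4.2) is smooth [16]. On the plane spanned by $e_1$ and $z/|z|$, its Hessian is $I+\delta\nabla^2\omega$. On the orthogonal complement, it is $(1+\delta\omega_r/r)I$. As $\omega_r(s,0)=0$ and $0\le\omega_{rr}\le1$, we have $\Phi\in\mathcal F(n,\kappa)$.

For the third derivative, work in the variable $x/\sqrt n$ and move along a line at unit speed. Then

$$
|s'|,|r'|\le1,\qquad 0\le r''\le1/r,\qquad r'''=-3r'r''/r.
$$

The third derivative of $\omega(s,r)$ along the line is

$$
\nabla^3\omega[(s',r'),(s',r'),(s',r')]+3r''\big(s'\omega_{sr}+r'(\omega_{rr}-\omega_r/r)\big).
$$

Because $\omega_r(s,0)=0$ and $\nabla^3\omega$ is bounded, both $|\omega_{sr}|$ and $|\omega_{rr}-\omega_r/r|$ are at most $Cr$. The displayed expression is therefore bounded independently of $n$. Rescaling gives the bound $C/\sqrt n$, which extends to $r=0$ by continuity.

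Under $\gamma_1$, the pair $(s,r)$ lies outside any fixed neighbourhood of $(0,1)$ with exponentially small probability. With (A.5), this gives the bounds on $\|\pi-\gamma_1\|_{\rm TV}$ and $\pi(S)$. The same concentration shows that

$$
\mathcal N\big(\beta u\sqrt n\,e_1,\ \tfrac12(r_1^2+r_2^2)I\big)
$$

gives $\mathcal A$ probability at least $1-e^{-cn}$. ∎

**Proof of Theorem 5(b).** We use an exponential drift argument in the manner of Hajek [17]. Suppose the current point has $(s,r)\in\mathcal R$, and let primes now denote values after one step.

*The Newton point.* Near $\mathcal R$, the reduced potential $(s^2+r^2+\delta d^2)/2$ is quadratic, with minimizer $u(\beta,\alpha)$. Therefore

$$
\hat x=\sqrt n\,u\,\big(\beta,\ \alpha z/|z|\big). \tag{A.8}
$$

The matrix $H^{-1}$ has eigenvalue $t$ on the $n-2$ directions orthogonal to $e_1$ and $z$, and $H^{-1}\preceq I$.

Put $w=(1-a)^2$ and write $b^2=(1-w)(1+\vartheta)$. For the exponential rule, $\vartheta=0$. For the Euler rule, $\vartheta=a/(2-a)\le\eta/2$. In both cases $b^2\le1$ and $b^2\le2a\le\Delta\lambda$. Fix $\theta=\eta/18$.

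*The first coordinate.* By (A.8), $s'$ is Gaussian with mean $(1-a)s+a\beta u$ and variance at most $2a/n$. For $j=1,2$, it follows that

$$
\mathbb Ee^{-\theta nY_j'}\le\exp\big(-\theta n[(1-a)Y_j+3a\eta]+\theta^2na\big)\le\exp\big(-\theta n[(1-a)Y_j+a\eta]\big). \tag{A.9}
$$

*The remaining coordinates.* The vector $z'$ is Gaussian with covariance at most $b^2I$. Its mean has length $\sqrt n\,v$, where $v=(1-a)r+a\alpha u\le5/4$. Expanding the square gives

$$
v^2=wr^2+(1-w)\alpha u\zeta,\qquad \zeta=\frac{2(1-a)r+a\alpha u}{2-a}\in[\alpha u,r].
$$

The trace of the covariance, divided by $n$, is $b^2(t+\epsilon_n)$ with $|\epsilon_n|\le2/n$. Thus

$$
\mathbb E\,r'^2=wr^2+(1-w)G,\qquad G=(1+\vartheta)(t+\epsilon_n)+\alpha u\zeta.
$$

By (A.7), $G\in[r_1^2+2\eta,\ r_2^2-2\eta]$ for all large $n$, uniformly over the permitted step sizes.

If $g\sim\mathcal N(\mu,\sigma^2)$, with $\sigma^2\le1$ and $|\lambda|\le\frac14$, then

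$$
\log\mathbb Ee^{\lambda g^2}=\frac{\lambda\mu^2}{1-2\lambda\sigma^2}-\tfrac12\log(1-2\lambda\sigma^2)\le\lambda\,\mathbb Eg^2+\lambda^2\sigma^2(4\mu^2+2).
$$

Summing over an eigenbasis of the covariance of $z'$ gives

$$
\log\mathbb Ee^{\pm\theta nr'^2}\le\pm\theta n\,\mathbb Er'^2+9\theta^2b^2n\le\pm\theta n\,\mathbb Er'^2+18\theta^2(1-w)n.
$$

Since $18\theta=\eta$, we obtain for $j=3,4$

$$
\mathbb Ee^{-\theta nY_j'}\le\exp\big(-\theta n[wY_j+(1-w)\eta]\big). \tag{A.10}
$$

*The exit probability.* Let $\mathcal W=\sum_{j=1}^4e^{-\theta nY_j}$. Apply convexity of the exponential in (A.9) and (A.10), using $a\le\Delta\lambda$ and $1-w\le\Delta\lambda$. This gives

$$
\mathbb E\mathcal W'\le\mathcal W+4\Delta\lambda\,e^{-\theta\eta n}
$$

whenever $(s,r)\in\mathcal R$. On $\mathcal A$ we have $\mathcal W\le4e^{-\theta\eta n}$, while $\mathcal W>1$ outside $\mathcal R$. Stopping at the first exit from $\mathcal R$ yields

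$$
\mathbb P(\text{exit by step }L)\le4(1+T)e^{-\theta\eta n}.
$$

Every point with $(s,r)\in\mathcal R$ lies in $S$, which proves the first bound.

*The Gaussian components.* Suppose a particle has not exited. By (2.2) and (A.8), the first coordinate of $\mu_L$ is a convex combination of the first coordinate of $x_0$ and $\beta u\sqrt n$. It is therefore at least $\frac34\beta u\sqrt n$. Also $\Sigma_L\preceq I$, so the component gives $S^c$ mass at most $e^{-\beta^2u^2n/32}$. Adding the exit probability and averaging over the particles proves the second bound. ∎
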